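\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\sem}[1]{\mathtt{sem}\mbox{-}#1}
\newcommand{\Core}{\mathit{Core}}
\newcommand{\var}{\mathit{var}}
\newcommand{\atoms}{\mathit{atoms}}
\newcommand{\ghw}{\mathit{ghw}}
\newcommand{\fhw}{\mathit{fhw}}
\newcommand{\adw}{\mathit{adw}}
\newcommand{\subw}{\mathit{subw}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}

\title{Semantic Width of Conjunctive Queries via Preimages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conjunctive query has infinitely many equivalent formulations, and their widths can differ greatly. Gottlob, Lanzinger and Pichler showed that the core minimizes generalized hypertree width, fractional hypertree width, adaptive width, submodular width and the fractional cover number among these formulations. Their proof uses one construction for the measures defined by edge covers and another for those defined by families of set functions.

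We give a simpler proof, in which the single operation of taking preimages under a homomorphism serves for all five measures. It needs neither the uniqueness of cores, nor retractions, nor a transfer of edge covers between queries. It applies to every width given by the edge-dominated members of a class of normalized monotone set functions that is closed under preimages.
\end{abstract}

\noindent\textbf{Keywords:} conjunctive queries; cores; semantic width; fractional hypertree width; submodular width

\section{Introduction}
\label{sec:intro}

Many tractable cases of conjunctive query (CQ) evaluation are described by width measures of the query hypergraph. Prominent examples are generalized hypertree width ($\ghw$)~\cite{AGG}, fractional hypertree width ($\fhw$)~\cite{GM}, adaptive width ($\adw$)~\cite{Marx11} and submodular width ($\subw$)~\cite{Marx13}. All of them depend on how the query is written. Query minimization, on the other hand, goes back to Chandra and Merlin~\cite{CM} and asks for an equivalent query with the fewest atoms, the \emph{core}. The following notion from~\cite{GLP} connects the two topics.

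\begin{definition}
\label{def:sem}
For a measure $w$ on CQs, $\sem{w}(q)$ is the infimum of $w(p)$ over all CQs $p$ equivalent to $q$.
\end{definition}

Dalmau et al.~\cite{DKV} studied treewidth up to equivalence, and Barcel\'o et al.~\cite{BPR} showed that $\sem{\ghw}$ is the $\ghw$ of the core. Gottlob et al.~\cite[Theorems~8 and~11]{GLP} extended this to $\fhw$, $\adw$, $\subw$ and the fractional cover number $\rho^*$. It is not enough to know that the core arises by deleting atoms, since deleting atoms can increase width. For instance, all five measures grow when $R(x,y,z)$ is removed from $R(x,y,z)\land E(x,y)\land E(y,z)\land E(z,x)$.

The proof in~\cite{GLP} uses the uniqueness of cores to reduce the problem to comparing a query with its own core. It then turns an endomorphism into a retraction, restricts tree decompositions to the core, and splits into two cases. For $\ghw$ and $\fhw$, edge covers are moved from the query to the core by a lemma on hypergraph homomorphisms. For $\adw$ and $\subw$, set functions are extended from the core to the query. Chen et al.~\cite[Lemma~2]{CGLP} follow the same route, and we know of no simpler proof in the literature.

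Our observation is that the second case already suffices. Each of the two edge cover numbers is the largest edge-dominated function of a suitable type, so all four widths have the same form. Moreover, any homomorphism from the core into an equivalent query can be used as it is, by taking preimages under it. For an inclusion map, this gives exactly the restriction of bags and the extension of functions used in~\cite{GLP}. Bressan et al.~\cite[Lemma~3.14]{BBDRW} use the same extension for adaptive width under vertex deletion.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:cores} contains the one fact about cores that we need, and Section~\ref{sec:covers} the description of the cover numbers. The theorem is derived from these in Section~\ref{sec:widths}. All proofs work directly from the definitions.

\section{Preliminaries}
\label{sec:prelim}

A \emph{conjunctive query} $q$ has a head $\mathit{ans}(\overline{x})$ and a finite set $\atoms(q)$ of relational atoms as its body. Terms are variables or constants, and every head variable occurs in the body. We write $\var(A)$ and $\var(q)$ for the variables of an atom and of a query.

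A \emph{homomorphism} $p\to q$ maps the variables of $p$ to variables of $q$ or to constants, fixes all constants, and sends the head of $p$ to the head of $q$ and every atom of $p$ to an atom of $q$. We call $p$ and $q$ \emph{equivalent}, written $p\simeq q$, if there are homomorphisms in both directions. By~\cite{CM}, this holds exactly when they have the same answers on all databases. A \emph{core} of $q$ is an equivalent query with the least number of atoms, and $\Core(q)$ denotes an arbitrary core.

A \emph{hypergraph} $H$ consists of a finite set $V(H)$ and a set $E(H)$ of subsets, the \emph{edges}, whose union is $V(H)$. The hypergraph $H(q)$ has the vertex set $\var(q)$ and the edges $\var(A)$ for $A\in\atoms(q)$. An empty edge is allowed and affects none of the measures. For a hypergraph measure $w$ we put $w(q)=w(H(q))$.

Let $\one_X$ be the indicator function of a set $X$. Inequalities between functions are meant pointwise. A \emph{fractional edge cover} of $X\subseteq V(H)$ is a vector $(x_e)_{e\in E(H)}$ of non-negative reals with $\one_X\le\sum_e x_e\one_e$. Its \emph{weight} is $\sum_e x_e$. The least weight of such a cover is $\rho^*_H(X)$, and the least weight of one with integer entries is $\rho_H(X)$. Finally, $\rho^*(H)=\rho^*_H(V(H))$.

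\section{Cores and Preimages of Edges}
\label{sec:cores}

We first show that, up to subedges, the hypergraph of a core is a preimage of the hypergraph of any equivalent query. The proof begins with the standard argument that endomorphisms of cores are bijective.

\begin{lemma}
\label{lem:core}
Let $c$ be a core of $q$ and let $p\simeq q$. There is a map $g\colon\var(c)\to\var(p)$ such that
\begin{enumerate}
\item[(a)] every edge of $H(c)$ is contained in $g^{-1}(e)$ for some edge $e$ of $H(p)$, and
\item[(b)] for every edge $e$ of $H(p)$, the set $g^{-1}(e)$ is contained in an edge of $H(c)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take any homomorphisms $g\colon c\to p$ and $f\colon p\to c$, and let $h=f\circ g$. The query $h(c)$ is equivalent to $c$, via $h$ and the inclusion, so minimality gives $h(\atoms(c))=\atoms(c)$. As $h$ fixes constants, every variable of $c$ is therefore the image of a variable. Hence $h$ permutes the finite set $\var(c)$. In particular, $g$ sends variables to variables.

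For (a), every atom $A$ of $c$ satisfies $\var(A)\subseteq g^{-1}(\var(g(A)))$. For (b), let $A$ be an atom of $p$ and choose an atom $A'$ of $c$ with $h(A')=f(A)$. If $g(v)\in\var(A)$, then $h(v)$ occurs in $f(A)=h(A')$, and so $v\in\var(A')$ because $h$ is a permutation.
\end{proof}

\section{Edge Cover Numbers as Cost Functions}
\label{sec:covers}

We now describe $\rho_H$ and $\rho^*_H$ in the language that is used to define adaptive and submodular width. Queries play no role in this section.

A \emph{cost function} on a finite set $V$ is a map $b\colon 2^V\to\mathbb{R}_{\ge0}$ that is normalized ($b(\emptyset)=0$) and monotone under inclusion. It is
\begin{itemize}
\item \emph{submodular} if $b(X\cap Y)+b(X\cup Y)\le b(X)+b(Y)$ for all $X,Y\subseteq V$, and \emph{modular} if equality always holds;
\item \emph{fractionally subadditive} (cf.~\cite{Feige}) if $\one_X\le\sum_i\lambda_i\one_{X_i}$ implies $b(X)\le\sum_i\lambda_i b(X_i)$ for all finite sums with real coefficients $\lambda_i\ge0$, and \emph{subadditive} if this holds for integer coefficients $\lambda_i\ge 0$.
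\end{itemize}
A cost function on $V(H)$ is \emph{edge-dominated} if $b(e)\le1$ for all $e\in E(H)$.

A cost function $b$ on $V$ and a map $g\colon V\to W$ of finite sets give a cost function $b^g$ on $W$, namely
\[
  b^g(X)=b(g^{-1}(X)).
\]
A class $\cP$ of cost functions is \emph{closed under preimages} if $b\in\cP$ implies $b^g\in\cP$ for every such $g$. All four classes above are closed under preimages, because $g^{-1}$ commutes with $\cap$ and $\cup$, and $\one_{g^{-1}(X)}=\one_X\circ g$.

Abo Khamis et al.~\cite[Section~7.1]{ANS} express widths through classes of set functions, and in particular $\ghw$ through edge-dominated subadditive functions. The next lemma is the fact behind this description, together with its fractional analogue. We regard it as folklore.

\begin{lemma}
\label{lem:largest}
Among the edge-dominated cost functions on $V(H)$, the largest subadditive one is $\rho_H$ and the largest fractionally subadditive one is $\rho^*_H$.
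\end{lemma}

\begin{proof}
Clearly $\rho^*_H$ is a cost function, and it is edge-dominated since each edge covers itself. If $\one_X\le\sum_i\lambda_i\one_{X_i}$ and $x^i$ is an optimal cover of $X_i$, then $\sum_i\lambda_i x^i$ covers $X$ with weight $\sum_i\lambda_i\rho^*_H(X_i)$. So $\rho^*_H$ is fractionally subadditive. If $b$ also has these properties and $x$ is an optimal cover of $X$, then
\[
  b(X)\le\sum_e x_e\,b(e)\le\sum_e x_e=\rho^*_H(X).
\]
With integer coefficients and covers, the same lines prove the claim for $\rho_H$.
\end{proof}

\section{Semantic Widths}
\label{sec:widths}

It remains to take preimages of bags. We use the definitions of~\cite{GLP}, which come from Marx~\cite{Marx13}. A \emph{tree decomposition} of $H$ is a finite tree $T$ with a possibly empty \emph{bag} $B_u\subseteq V(H)$ at each node $u$, such that every edge lies in some bag and, for every vertex, the nodes whose bags contain it are connected in $T$. For a cost function $b$ on $V(H)$, let $b\text{-width}(H)$ be the minimum of $\max_u b(B_u)$ over all tree decompositions of $H$. For a class $\cP$ of cost functions, let
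\[
  w_\cP(H)=\sup\{\,b\text{-width}(H)\mid b\in\cP\text{ is an edge-dominated function on }V(H)\,\},
\]
with the supremum taken in $[0,\infty]$.

\begin{definition}
\label{def:widths}
We set $\ghw(H)=\rho_H\text{-width}(H)$ and $\fhw(H)=\rho^*_H\text{-width}(H)$. The measures $\adw$ and $\subw$ are $w_\cP$ for the classes of modular and of submodular cost functions, respectively.
\end{definition}

\begin{lemma}
\label{lem:main}
If a class $\cP$ of cost functions is closed under preimages, then $\sem{w_\cP}(q)=w_\cP(\Core(q))$ for every conjunctive query $q$.
\end{lemma}

\begin{proof}
Let $c=\Core(q)$. Since $c\simeq q$, it suffices to show $w_\cP(c)\le w_\cP(p)$ for every $p\simeq q$. Take $g$ from Lemma~\ref{lem:core}, and let $b\in\cP$ be edge-dominated for $H(c)$. Then $b^g\in\cP$, and $b^g$ is edge-dominated for $H(p)$ by (b) and the monotonicity of $b$.

Given a tree decomposition of $H(p)$, replace every bag $B_u$ by $g^{-1}(B_u)$. The result is a tree decomposition of $H(c)$: every edge lies in a bag by (a), and a vertex $v$ occurs at exactly those nodes at which $g(v)$ occurred. Since $b(g^{-1}(B_u))=b^g(B_u)$, we get
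\[
  b\text{-width}(H(c))\le b^g\text{-width}(H(p))\le w_\cP(p).
\]
Now take the supremum over $b$.
\end{proof}

\begin{theorem}[{\cite[Theorems~8 and~11]{GLP}}]
\label{thm:main}
For every conjunctive query $q$ and each $w\in\{\ghw,\fhw,\adw,\subw,\rho^*\}$,
\[
  \sem{w}(q)=w(\Core(q)).
\]
\end{theorem}

\begin{proof}
The $b$-width is monotone in $b$. By Lemma~\ref{lem:largest}, $\ghw$ and $\fhw$ are therefore $w_\cP$ for the subadditive and the fractionally subadditive cost functions, respectively. So Lemma~\ref{lem:main} applies to all four widths.

For $\rho^*$, take $b=\rho^*_{H(c)}$ in the first paragraph of the previous proof. Then $b^g$ is fractionally subadditive and edge-dominated for $H(p)$, and Lemma~\ref{lem:largest} gives $\rho^*(c)=b^g(\var(p))\le\rho^*(p)$.
\end{proof}

\section{Conclusion \& Future Work}
\label{sec:conclusion}

The core minimizes all five measures for one reason: preimages of edges of an equivalent query fit into edges of the core, and taking preimages respects the inequalities that define each class of cost functions.

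For a further width of the form $w_\cP$, only the closure of $\cP$ has to be checked. Suppose, for example, that $b(X)$ is the joint entropy of finitely valued random variables $(Z_v)_{v\in X}$. Then $b^g$ has the same form, with the tuple $(Z_v)_{g(v)=y}$ placed at each vertex $y$. Likewise, if $b(X)=\dim\sum_{v\in X}U_v$ for subspaces $U_v$ of a finite-dimensional vector space, then $b^g$ is given by the subspaces $\sum_{g(v)=y}U_v$. Lemma~\ref{lem:main} thus covers the widths defined by the non-negative multiples of either kind of function; see~\cite{LMS} for recent work on entropic and linear widths.

The argument does not cover hypertree width, whose decompositions must satisfy an additional condition. Indeed, Chen et al.~\cite[Appendix~C]{CGLP} show that its semantic variant equals $\sem{\ghw}$. It would be interesting to classify the restrictions on tree decompositions under which the core remains optimal.

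\end{document}
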